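# The large-population limit of finite-action innovation games on sparse citation networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm learns from only a few other firms, so the spillovers it receives do not average out as the economy grows. We determine the large-population limit of a class of stochastic dynamic games on sparse directed random networks, which includes a version of the innovation model of Barker, Degond, Martin and Muûls. We assume finitely many actions and decision dates, atomless public cost shocks, and noisy observation of actions. Strategies are pure functions of the whole public history and of a public lottery. We prove that the limits of approximate Nash equilibria are exactly the equilibria of a representative-firm game on a tree, and that such equilibria exist. No smallness, convexity or monotonicity is required. As an application, if wages exceed a threshold with positive probability, then subsidies that ignore who learns from a firm leave a welfare loss bounded away from zero.

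## 1. Introduction

Research by one firm raises the productivity of the firms that build on it. The innovator is not paid for this benefit, which is the usual argument for subsidising research and development (R&D). Patent citations record who builds on whom, and the network they form is sparse and directed. To design a subsidy, one needs to know how forward-looking firms behave on such a network. In particular, one needs to know whether they can arrange among themselves for heavily cited firms to do more research.

Barker, Degond, Martin and Muûls [5] proposed a microscopic model on a random network of this kind. They passed formally to a mean field game (MFG), in the sense of [13, 20], and proved existence of stationary solutions, together with uniqueness for weak coupling. In that MFG all firms in a sector receive the same spillover. In their microscopic network, however, a firm has a bounded expected number of links, so no law of large numbers applies to its spillover. Moreover, a firm anticipates the research of the firms it cites, which anticipate the research of the firms they cite, and so on. When the coupling is strong, there is no evident reason for this dependence to fade.

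For mean field interactions, Lacker characterised the limits of open-loop approximate equilibria [15] and proved a convergence theorem for closed-loop equilibria [16]. For sparse networks, dynamics without strategic choice are well understood [9, 17], but results for games need additional structure. Linear–quadratic games have been solved on transitive graphs [18] and on directed chains and trees [10]. Neuman and Tuschmann proved convergence of equilibria under strong concavity and a contraction condition [23], and studied convex potential games [24]. Cirant and Redaelli proved that distant players are unimportant under convexity and monotonicity assumptions [7]. We know of no earlier characterisation of all equilibrium limits on sparse networks that is free of such conditions.

In this paper we give such a characterisation for sparse directed random networks (Theorem 3.2). Firms may condition on the entire network and on the past outcomes of every firm. Even so, in the limit each firm treats the firms it cites as conditionally independent, exogenous copies of itself. Conversely, every equilibrium of this limiting problem arises from approximate equilibria of the finite games. We require finitely many actions and dates, atomless public cost shocks, noisy observation of actions, and pure strategies with public randomisation. The theorem therefore does not contain the continuous-action results above, nor the stationary model of [5].

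The proof counts configurations instead of showing that influence decays. The limit is a dynamic form of the recursive tree processes of Aldous and Bandyopadhyay [1]. Our two counting estimates are directed analogues of entropy arguments in [3, 4, 6], and are close to the moment calculations for Boolean networks in [19]. We combine the second moment with concentration as Frieze did [11]. The main new step is a backward induction over a tree of alternative futures, which shows that equilibrium actions carry no entropy of their own. The symmetry of that tree is the hierarchical exchangeability of [2]. The idea that noise obstructs individual rewards and punishments in large games appears in [12].

Section 2 sets out the microscopic model and a general game containing it. Section 3 defines the limiting problem and proves the characterisation. Section 4 draws consequences for spillovers and subsidies, and gives two examples. Section 5 lists the questions that remain.

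## 2. Model development

### 2.1. The microscopic model

**The citation network.** Each of $N$ firms is placed independently in sector $\ell\in\{1,\dots,L\}$ with probability $A_\ell>0$. Fix numbers $p(\ell,\ell',s)\ge0$, for integers $s\ge1$, with $\sum_s s\,p(\ell,\ell',s)<\infty$. A firm in sector $\ell$ holds a finite list of *tags*. The numbers of tags of each kind $(\ell',s)$ are independent and Poisson with means $p(\ell,\ell',s)/A_{\ell'}$.

Let $\pi_k(i)$, for $k\ge1$ and $i\le N$, be independent and uniform on $\{1,\dots,N\}$. If the $k$th tag of firm $i$ is $(\ell',s)$ and firm $\pi_k(i)$ lies in sector $\ell'$, then $i$ cites $\pi_k(i)$ with strength $s$. Write $s_{ij}$ for the total strength with which $i$ cites $j$. This is the Poisson version of the network in [5].

**Firms.** There are $T$ periods of length $\Delta$. At date $t\in\{0,\dots,T-1\}$, firm $i$ chooses its labour $h_i^t$ from a finite set $\mathcal H\subset[0,\infty)$. For $r\in[t\Delta,(t+1)\Delta]$ its productivity satisfies

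$$dZ_i(r)=\Big((h_i^t)^\gamma+\kappa\sum_j s_{ij}Z_j(r)\Big)dr+\sigma\,dB_i(r),\tag{2.1}$$

with reflection at $0$ and $\bar z$. The $B_i$ are independent Brownian motions. Initial productivities are independent, with sector-dependent laws on $(0,\bar z)$. The firm maximises the expectation of

$$\int_0^{T\Delta}\theta Z_i(r)^\alpha e^{-\rho r}dr-\sum_{t<T}\varrho_t\,w_i^th_i^t,\qquad \varrho_t=\int_{t\Delta}^{(t+1)\Delta}e^{-\rho r}dr .\tag{2.2}$$

Here $\alpha,\gamma\in(0,1)$ and $\kappa,\sigma,\theta,\rho>0$. The wages $w_i^t$ are independent, with a common bounded atomless law on $(0,\infty)$.

The arXiv version of [5] has $1/N$ in place of $\kappa$. With these link probabilities that factor would make the spillover vanish in the limit, so we keep $\kappa$ fixed. It may be arbitrarily large.

Labour is not observed. At the end of each period, everyone sees each firm's *research outcome*, which is the path $r\mapsto(h_i^t)^\gamma r+\sigma(B_i(t\Delta+r)-B_i(t\Delta))$ on $[0,\Delta]$.

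**The general game.** Our proofs use only the following structure. Firm $i$ receives shocks $\xi_i^t=(\zeta_i^t,w_i^t)$, for $0\le t\le T$, with laws $\lambda_t$ on Polish spaces. All the $\zeta_i^t$, $w_i^t$ and $\pi_k(i)$ are independent. Actions $h_i^t\in\mathcal H$ produce outcomes

$$y_i^0=\zeta_i^0,\qquad y_i^{t+1}=F(h_i^t,\zeta_i^{t+1}).$$

We call $\zeta_i^0$ the *initial datum*. For notational convenience $h_i^T$ is a fixed dummy action.

Let $\mathbb U$ be the tree of finite words in the positive integers, with root $o$. Put $\pi_o(i)=i$ and $\pi_{kv}(i)=\pi_v(\pi_k(i))$. The payoff of firm $i$ is

$$J_i=\mathbb E\Big[U\big((y^t_{\pi_v(i)})_{v\in\mathbb U,\,t\le T}\big)-\sum_{t<T}c_i^t(h_i^t)\Big],\qquad c_i^t(h)=C_t(\zeta_i^0,w_i^t,h).$$

We make three assumptions.

- **(H1)** The set $\mathcal H$ and the horizon $T$ are finite, and each $C_t$ is bounded and continuous. For each fixed $\zeta^0$ and $h\ne h'$, the variable $C_t(\zeta^0,w^t,h)-C_t(\zeta^0,w^t,h')$ has no atoms.
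- **(H2)** The variables $\zeta^1,\dots,\zeta^T$ have the same law, and each $F(h,\cdot)$ is a homeomorphism. The laws $P_h$ of $F(h,\zeta^1)$ are equivalent. The densities $\Lambda(h,h',\cdot)=dP_h/dP_{h'}$ are continuous and lie in $L^2(P_{h'})$, with $\Lambda(h,h,\cdot)=1$.
- **(H3)** The function $U$ is bounded and Borel. It is continuous, for the product topology, at every point whose initial data $(y_v^0)_v$ lie in a fixed Borel set $\mathcal G$. Independent initial data lie in $\mathcal G$ almost surely.

Appendix A verifies these assumptions for (2.1)–(2.2).

The public information $\mathcal F_t^N$ consists of $\pi$, all outcomes and wages up to date $t$, and independent uniform lotteries $\omega^0,\dots,\omega^t$. A *strategy* gives $h_i^t$ as a Borel function of this information. Strategies are closed-loop, so other firms react to the outcomes that a deviation produces.

The *regret* $\mathrm{reg}_i$ is the supremum of the gains in $J_i$ from changing firm $i$'s strategy alone. A profile is an *$\varepsilon$-equilibrium* if $N^{-1}\sum_i\mathrm{reg}_i\le\varepsilon$. Relabelling the firms at random with $\omega^0$ turns such a profile into one where every firm has regret at most $\varepsilon$.

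### 2.2. Mean field limit

The *upstream tree* of firm $i$, and the empirical distribution of these trees, are

$$X[i]=(\xi^t_{\pi_v(i)},h^t_{\pi_v(i)})_{v\in\mathbb U,\,t\le T},\qquad m_N=\frac1N\sum_i\delta_{X[i]}.$$

More generally, we consider trees whose vertices carry a *shock*, with nominal law $\lambda$, and a *label* in a compact metric space. We use the metric $\sum_v\epsilon_v\min(1,\operatorname{dist}(x_v,x_v'))$, where the weights $\epsilon_v>0$ sum to one. The corresponding Wasserstein distance $\mathsf d$ metrises weak convergence.

Let $\mathcal K$ be the compact convex set of laws under which the shocks are independent with law $\lambda$. For $i\ne i'$ and a fixed finite set of words $v$, the firms $\pi_v(i),\pi_v(i')$ are all distinct with probability $1-O(1/N)$. This has two consequences.

First, by Chebyshev's inequality, the empirical distribution of shock trees converges in probability to $\lambda^{\otimes\mathbb U}$. So, however the labels are chosen, the empirical distributions are tight and their limits lie in $\mathcal K$.

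Second, $\mathbb E\sum_j|\pi_v^{-1}(j)|^2=O(N)$. By Cauchy–Schwarz, every random set $S$ of firms therefore satisfies

$$\mathbb E\,\frac{\#\{i:\pi_v(i)\in S\}}N\le C_v\Big(\frac{\mathbb E|S|}N\Big)^{1/2}.\tag{2.3}$$

Write $X_{(k)}$ for the subtree at the $k$th child of the root. The *input* $I=(\xi_o,X_{(1)},X_{(2)},\dots)$ consists of everything except the root's label. Its law under $\mu$ is denoted by $\mu_I$.

**Definition 2.1.** A law $\mu$ on marked trees is *recursive* if $\mu_I=Q_\mu$, where $Q_\mu=\lambda\otimes\mu^{\otimes\mathbb N}$.

This is the appropriate form of propagation of chaos. It does not follow from the local tree structure alone. For example, it fails if firms do research exactly when they are cited.

## 3. The MFG model

### 3.1. Problem formulation

In the limit, information about the rest of the economy takes two forms. There is a common noise $W=(W^t)_{t\le T}$, and there are signals $u_v^t$ attached to the vertices. Both take values in arbitrary Polish spaces. Write

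$$X^t=(\xi_v^t,h_v^t,u_v^t)_{v\in\mathbb U},\qquad I^t=(\xi_o^t,X^t_{(1)},X^t_{(2)},\dots),\qquad \mathcal F_t=\sigma(W^{\le t},X^{\le t}).$$

**Definition 3.1.** A process $(W,X)$ is a *sparse MFG equilibrium* if it satisfies the following conditions.

- **(M1)** For each $t$, the variables $W^t$ and $X^{<t}$ are conditionally independent given $W^{<t}$.
- **(M2)** There are probability kernels $K_t$ such that

$$\begin{aligned}\mathcal L(X^t\mid W^{\le t},X^{<t})&=K_t(W^{\le t},X^{<t}),\\ \mathcal L(I^t\mid W^{\le t},X^{<t})&=\lambda_t\otimes\bigotimes_{k\ge1}K_t(W^{\le t},X_{(k)}^{<t}).\end{aligned}$$

- **(M3)** The actions $h_o$ maximise the root's expected payoff among all $(\mathcal F_t)$-adapted action processes, with the root's shocks and the marks of all other vertices held fixed.

Its *distribution* $m$ is the conditional law of $(\xi_v^t,h_v^t)_{v,t}$ given $W$.

Condition (M2) is the consistency condition. The upstream branches move independently, and each follows the same rule as the whole tree. Condition (M3) is a control problem for a single firm.

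### 3.2. Existence and characterisation of equilibrium limits

**Theorem 3.2.** *Assume (H1)–(H3).*

1. *For any sequence of $\varepsilon_N$-equilibria with $\varepsilon_N\to0$, the sequence $(m_N)$ is tight. Every subsequential limit in law is the distribution of a sparse MFG equilibrium, and is almost surely recursive.*
2. *For any sparse MFG equilibrium with distribution $m$, there are $\varepsilon_N$-equilibria, with $\varepsilon_N\to0$, such that $m_N\to m$ in law along the full sequence.*
3. *There exists a sparse MFG equilibrium with constant $W$.*

*Proof outline.* We first reduce optimality to deviations at a single date. We then study an auxiliary problem in which the network is labelled arbitrarily. The failure of a labelling to be recursive is bounded by the entropy of the root's label given its input, and every recursive law is approximated by some labelling.

An equilibrium action depends on expectations, so it need not be determined by the realised input. We therefore run the game on infinitely many alternative futures, where expectations become averages. Backward induction then shows that the entropy vanishes, which gives part 1.

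For part 2, we label the network on finitely many futures, select one at random, and couple it to the true shocks. Part 3 follows from a fixed point theorem.

Below, $C$ denotes constants independent of $N$ and of the branching number $M$. Marks without a vertex index belong to the root.

#### Deviations at a single date

For $t<T$ and $h\in\mathcal H$, define functions of a marked tree by

$$R^t=U-\sum_{t<s<T}c^s(h^s),\qquad g_h^t=c^t(h^t)-c^t(h)+\big(\Lambda(h,h^t,y^{t+1})-1\big)R^t.$$

The function $g_h^t$ is continuous almost everywhere under each law in $\mathcal K$. By (H2), it is dominated by a square-integrable function of $\zeta^{t+1}$ alone. These two facts justify all passages to the limit involving it.

**Lemma 3.3.** *For a profile in the $N$-firm game, let*

$$r_i=\sum_{t,h}\mathbb E\big(\mathbb E[g_h^t(X[i])\mid\mathcal F_t^N]\big)^+ .$$

*Then $r_i\le C\,\mathrm{reg}_i$ and $\mathrm{reg}_i\le C\sqrt{r_i}$.*

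*Proof.* Let $\tilde h$ be another strategy for firm $i$. Let $J^{(t)}$ be the payoff from using $\tilde h$ before date $t$ and the original strategy from date $t$ onwards. The resulting law of the public history has density $D_t=\prod_{s<t}\Lambda(\tilde h^s,h_i^s,y_i^{s+1})$ with respect to the original law. Each factor has conditional mean one, so

$$J^{(t+1)}-J^{(t)}=\mathbb E\Big[D_t\,\mathbb E\big[g^t_{\tilde h^t}(X[i])\mid\mathcal F_t^N\big]\Big].$$

The inner expectation is bounded, and $\mathbb ED_t^2\le C$. Summing over $t$ and applying Cauchy–Schwarz gives the second inequality. For the first, deviate only at date $t$, choosing $h$ on the event that $\mathbb E[g_h^t(X[i])\mid\mathcal F_t^N]>0$. ∎

**Lemma 3.4.** *Under (M1) and (M2), condition (M3) holds if and only if $\mathbb E[g_h^t\mid\mathcal F_t]\le0$ almost surely for all $t<T$ and $h$.*

*Proof.* For a history $\mathbf y$ of root outcomes, let $V^T(\mathbf y)$ be $U$ evaluated at $\mathbf y$ and the actual outcomes of the other vertices. Using regular conditional laws, define

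$$G^t(\mathbf y,h)=\mathbb E\Big[\int V^{t+1}(\mathbf y,y)P_h(dy)\,\Big|\,\mathcal F_t\Big]-c^t(h),\qquad V^t(\mathbf y)=\max_hG^t(\mathbf y,h).$$

By (M1) and (M2), the law of $(W^{t+1},(X^{t+1}_{(k)})_k)$ given $\mathcal F_t$ depends only on the past of these same variables. Also, $\xi_o^{t+1}$ is independent of them and of $\mathcal F_t$ jointly. By backward induction, the random function $V^{t+1}$ depends on the root's marks only through $\zeta^0$ and $w^{t+1}$. Hence $\zeta^{t+1}$ is independent of $(\mathcal F_t,V^{t+1})$.

Telescoping, the payoff of any control $\tilde h$, with outcome histories $\tilde{\mathbf y}^t$, is

$$\mathbb EV^0(y^0)-\sum_{t<T}\mathbb E\big[V^t(\tilde{\mathbf y}^t)-G^t(\tilde{\mathbf y}^t,\tilde h^t)\big].$$

So (M3) holds exactly when $h^t$ maximises $G^t(\mathbf y^t,\cdot)$ at every date. If it does so at all dates after $t$, then $\mathbb E[R^t\mid\mathcal F_{t+1}]=V^{t+1}(\mathbf y^{t+1})$, and therefore

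$$\mathbb E[g_h^t\mid\mathcal F_t]=G^t(\mathbf y^t,h)-G^t(\mathbf y^t,h^t).$$

Backward induction gives both implications. ∎

#### The auxiliary labelling problem

In this subsection there is no game. Each firm has an independent shock of law $\lambda$ and a label in a finite set $\mathcal B$. For $b\in\mathcal B^N$, let $L_N(b)$ be the empirical distribution of upstream trees. We write $\mathsf H$ for entropy and $\mathsf D$ for relative entropy.

A *resolution* consists of an integer $d\ge1$ and a finite partition of the shock space into cells with $\lambda$-null boundaries. Let $\tau(X)$ record the labels and cells at the words of length at most $d$ whose letters are at most $d$. It takes values in a finite set $\mathcal X=\mathcal B\times\mathcal Z$, and

$$\tau(X)=\big(b_o,\ \phi(\xi_o,\tau X_{(1)},\dots,\tau X_{(d)})\big).$$

Here $\phi$ records the cell of $\xi_o$ and cuts its other arguments at depth $d-1$. For a law $\nu$ on $\mathcal X$, let $\nu_{\mathcal Z}$ be its second marginal, and let $q_\nu$ be the law of $\phi$ under $\lambda\otimes\nu^{\otimes d}$.

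The *type* of a vector in $\mathcal X^N$ is its empirical distribution. There are at most $(N+1)^{|\mathcal X|}$ types. The number of vectors of type $\nu$ lies between $(N+1)^{-|\mathcal X|}e^{N\mathsf H(\nu)}$ and $e^{N\mathsf H(\nu)}$ [8, Section 11.1].

**Proposition 3.5.** *Let $b^N$ be arbitrary random labellings, and suppose that $L_N(b^N)\to\mu$ in law along a subsequence. Then, almost surely,*

$$\mathsf D(\mu_I\,\|\,Q_\mu)\le\mathsf H_\mu(b_o\mid I).\tag{3.1}$$

*Proof.* Fix a resolution. Call $x=(b_i,z_i)_{i\le N}\in\mathcal X^N$ *consistent* if $z_i=\phi(\xi_i,x_{\pi_1(i)},\dots,x_{\pi_d(i)})$ for all $i$. The vector $(\tau X[i])_i$ is always consistent.

For a fixed $x$ of type $\nu$, the right-hand sides are independent with law $q_\nu$. The expected number of consistent vectors of type $\nu$ is therefore at most

$$\exp\Big(N\mathsf H(\nu)+N\sum_z\nu_{\mathcal Z}(z)\log q_\nu(z)\Big)=\exp\Big(N\big[\mathsf H_\nu(b\mid z)-\mathsf D(\nu_{\mathcal Z}\|q_\nu)\big]\Big).$$

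For $\eta>0$, with probability tending to one, no consistent vector has its type in the set

$$\{\nu:\mathsf D(\nu_{\mathcal Z}\|q_\nu)-\mathsf H_\nu(b\mid z)>\eta\}.$$

This set is open, by lower semicontinuity. Hence the image $\nu$ of $\mu$ under $\tau$ almost surely satisfies $\mathsf D(\nu_{\mathcal Z}\|q_\nu)\le\mathsf H_\nu(b\mid z)$.

Now take an increasing sequence of resolutions generating the Borel sets. The left side increases to $\mathsf D(\mu_I\|Q_\mu)$. The right side decreases to $\mathsf H_\mu(b_o\mid I)$, by martingale convergence. ∎

**Proposition 3.6.** *If $\mu$ is recursive, then $\min_b\mathsf d(L_N(b),\mu)\to0$ in probability.*

*Proof.* Fix a resolution and let $\nu$ be the image of $\mu$ under $\tau$, so that $q_\nu=\nu_{\mathcal Z}$. Give each firm an extra independent uniform variable. Define a random map $f_i:\mathcal X^d\to\mathcal X$ as follows: compute $z=\phi(\xi_i,\cdot)$, use the uniform variable to sample $b$ from $\nu(\cdot\mid z)$, and return $(b,z)$. The maps $f_i$ are independent and identically distributed. Independent arguments of law $\nu$ give an output of law $\nu$.

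Choose types $\nu_N$ supported on the support of $\nu$, with $\nu_N-\nu=O(1/N)$. Let $\mathcal N$ count the vectors $x$ of type $\nu_N$ that solve

$$x_i=f_i(x_{\pi_1(i)},\dots,x_{\pi_d(i)}),\qquad i\le N.\tag{3.2}$$

For a fixed such $x$, the right-hand sides are independent with a law $\nu_N'=\nu+O(1/N)$. Thus $\mathsf D(\nu_N\|\nu_N')=O(1/N)$, and for large $N$,

$$\mathbb E\mathcal N\ge(N+1)^{-|\mathcal X|}e^{-N\mathsf D(\nu_N\|\nu'_N)}\ge N^{-C}.$$

For a fixed pair $(x,x')$, the pairs of right-hand sides are independent across $i$, with a law that depends only on the joint type of $(x,x')$. So, within one joint type, the probabilities that both vectors solve (3.2) are masses of distinct points under a single product measure. They sum to at most one. Hence $\mathbb E\mathcal N^2\le(N+1)^{|\mathcal X|^2}$, and $\mathbb P(\mathcal N>0)\ge N^{-C}$.

Let $\mathcal V$ be the least number of equations in (3.2) violated by a vector of type $\nu_N$. Changing the data of one firm changes $\mathcal V$ by at most one. The bounded differences inequality [22] gives $\mathbb P(\mathcal V=0)\le\exp(-2(\mathbb E\mathcal V)^2/N)$. It follows that $\mathbb E\mathcal V\le C\sqrt{N\log N}$.

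Label the firms by the first coordinates of a minimising vector $x$. Induction on depth shows that $\tau X[i]=x_i$, unless an equation is violated at $\pi_v(i)$ for some word $v$ in the resolution. By (2.3), the expected number of such firms is $o(N)$. So the image of $L_N(b)$ under $\tau$ tends to $\nu$ in probability.

Finally, given $\eta>0$, choose the resolution so that the omitted words have small total weight, and all cells have small diameter except one of small $\lambda$-measure. Then $\mathsf d(\mu',\mu)\le\eta+\|\tau\mu'-\tau\mu\|_{TV}$ for every $\mu'$. ∎

#### The auxiliary scenario problem

Let $\mathbb S=\bigcup_{t=0}^T\mathbb N^t$ be the tree of *scenarios*. A node $\beta$ at level $t<T$ has children $\beta n$, for $n\ge1$, which represent alternative continuations after date $t$. We use the following notation.

- $\beta_t=(1,\dots,1)$ is the first node at level $t$.
- $\mathbb S(\beta)$ consists of $\beta$, its ancestors and its descendants.
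- $\mathbb S_t$ consists of all nodes other than $\beta_{t+1}$ and its descendants. In particular $\mathbb S_{-1}=\emptyset$, and we put $\mathbb S_T=\mathbb S$.

Each vertex $v\in\mathbb U$ now carries a shock $(\xi_v^\beta)_{\beta\in\mathbb S}$, with nominal law $\bigotimes_\beta\lambda_{|\beta|}$, and a label $(h_v^\beta)_{\beta\in\mathbb S}$, with the dummy action at the leaves. Restricting to the path to a leaf of $\mathbb S$ gives an ordinary marked tree. Unless stated otherwise, $g_h^t$ and $R^t$ are evaluated along the path to $\beta_T$.

A *swap* exchanges two siblings of $\mathbb S$ together with their descendants. A random law $\mu\in\mathcal K$ is *exchangeable* if its distribution is invariant under each swap, applied simultaneously at all vertices of $\mathbb U$.

Write $\operatorname{av}_na_n=\limsup_MM^{-1}\sum_{n\le M}a_n$. At a leaf $\beta$, let $\Pi^\beta$ be the value of $U$ along the path to $\beta$. At the other nodes put

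$$\Pi^\beta(h)=\operatorname{av}_n\big[\Lambda(h,h^\beta,y^{\beta n})\,\Pi^{\beta n}\big]-c^\beta(h),\qquad\Pi^\beta=\Pi^\beta(h^\beta).$$

The root is *stable at* $\beta$ if $h^\beta$ maximises $\Pi^\beta(\cdot)$. Leaves count as stable. A law is *stable* if the root is almost surely stable at every node.

**Lemma 3.7.** *Let $\mu$ be exchangeable, and let $X$ have conditional law $\mu$. Let $\mathcal F_t$ be generated by the restrictions of $\mu$ and $X$ to $\mathbb S_t$. Let $g^t_{h,n}$ be $g_h^t$ evaluated along the leaf $\beta_tn1\cdots1$. Then, almost surely,*

$$\mathbb E[g_h^t\mid\mathcal F_t]=\lim_{M\to\infty}\frac1M\sum_{n\le M}g^t_{h,n}=\Pi^{\beta_t}(h)-\Pi^{\beta_t}.\tag{3.3}$$

*Proof.* Let $Y$ be an integrable function of the marks on $\mathbb S(\beta_{t+1})$. Let $Y_n$ be its image under the swap of $\beta_t1$ and $\beta_tn$. The sequence $(Y_n)$ is exchangeable, so its averages converge almost surely and in $L^1$. The limit $\bar Y$ is $\mathcal F_t$-measurable, because the first term does not affect it.

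Let $\psi$ be a bounded function of the restrictions of $\mu$ and $X$ to a finite subset of $\mathbb S_t$. For large $n$ the swap leaves $\psi$ unchanged, so $\mathbb E[\psi Y]=\mathbb E[\psi Y_n]$. Averaging over $n$ gives $\mathbb E[Y\mid\mathcal F_t]=\bar Y$.

Taking $Y=g_h^t$ proves the first equality. Taking $Y=\Lambda(h,h^t,y^{t+1})\Pi^{\beta_{t+1}}$, backward induction gives

$$\Pi^{\beta_{t+1}}=\mathbb E[R^t\mid\mathcal F_{t+1}],\qquad \Pi^{\beta_t}(h)=\mathbb E[\Lambda(h,h^t,y^{t+1})R^t\mid\mathcal F_t]-c^t(h).$$

This proves the second equality. ∎

The values $\Pi^\beta(h)$ depend on the root's own actions. We now introduce values that depend only on the input. For a leaf $\beta$ and a history $\mathbf y$ of root outcomes, let $V^\beta(\mathbf y)$ be $U$ evaluated at $\mathbf y$ and the outcomes of the other vertices along $\beta$. At the other nodes put

$$G^\beta(\mathbf y,h)=\operatorname{av}_n\int V^{\beta n}(\mathbf y,y)P_h(dy)-c^\beta(h),\qquad V^\beta(\mathbf y)=\max_hG^\beta(\mathbf y,h).\tag{3.4}$$

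The *Bellman rule* chooses at $\beta$ a maximiser of $G^\beta(\mathbf y^\beta,\cdot)$, where $\mathbf y^\beta$ is the root's outcome history at $\beta$. Ties are broken in a fixed order.

**Lemma 3.8.** *Let $\mu\in\mathcal K$ and let $\beta$ be a node that is not a leaf. There is a Borel set $E_\beta$ of inputs, depending only on the coordinates in $\mathbb S(\beta)$, with $Q_\mu(E_\beta)=1$ and the following property. For every input in $E_\beta$ and every choice of root actions, there are no ties at $\beta$ or its descendants, and the root is stable at all these nodes if and only if it follows the Bellman rule at all of them.*

*Proof.* Take a non-leaf node $\beta'$ equal to or below $\beta$. Fix actions at its strict ancestors, let $\mathbf y$ be the resulting outcome history, and fix $h,h'\in\mathcal H$.

Under $Q_\mu$, the root's noises $\zeta^{\beta'n}$ are independent of each other, of $\mathbf y$, and of the functions $V^{\beta'n}$. Conditionally on $\mathbf y$ and these functions, the variables

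$$\Lambda\big(h,h',F(h',\zeta^{\beta'n})\big)\,V^{\beta'n}\big(\mathbf y,F(h',\zeta^{\beta'n})\big),\qquad n\ge1,$$

are independent, with bounded variances and means $\int V^{\beta'n}(\mathbf y,y)P_h(dy)$. By Kolmogorov's strong law, applying $\operatorname{av}_n$ to them gives $G^{\beta'}(\mathbf y,h)+c^{\beta'}(h)$ almost surely.

The wage $w^{\beta'}$ is independent of $\zeta^0$ and the averages in (3.4) jointly. So by (H1) there is almost surely no tie at $\beta'$.

Let $E_\beta$ be the intersection of these countably many events. On $E_\beta$, suppose that the root follows the Bellman rule at all descendants of $\beta'$. By backward induction, $\Pi^{\beta'n}=V^{\beta'n}(\mathbf y^{\beta'n})$, and therefore $\Pi^{\beta'}(h)=G^{\beta'}(\mathbf y^{\beta'},h)$. Thus stability at $\beta'$ is equivalent to the Bellman rule there, and the lemma follows. ∎

Lemma 3.8 holds under $Q_\mu$, whereas the limit of an equilibrium has input law $\mu_I$. The next result, which is the central step, closes this gap one date at a time. A set of nodes is *closed* if it contains the ancestors of its members.

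**Theorem 3.9.** *Let $\mu\in\mathcal K$ be stable. Suppose that its restriction to each finite closed set $S\subset\mathbb S$ satisfies (3.1). Then $\mu$ is recursive.*

*Proof.* Let $I^S$ be the input restricted to $S$. Let $\mathsf D_S$ be the relative entropy of its law under $\mu_I$ with respect to its law under $Q_\mu$. Then $\mathsf D_S$ increases with $S$, and for infinite $S$ it is the supremum over finite subsets. For finite closed $S$, the hypothesis and the chain rule give

$$\mathsf D_S\le\sum_{\beta\in S}\mathsf H_\mu\big(h^\beta\mid I^S,h^{\prec\beta}\big),\tag{3.5}$$

where $h^{\prec\beta}$ denotes the root's actions at the strict ancestors of $\beta$.

Call a level *determined* if, at each node $\beta$ of that level, $h^\beta$ is $\mu$-almost surely a function of $I^{\mathbb S(\beta)}$ and $h^{\prec\beta}$. Level $T$ is determined, since its actions are constant.

Suppose that all levels greater than $t$ are determined, where $-1\le t<T$. We claim that every finite closed $S$ satisfies

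$$\mathsf D_S\le\#\{\beta\in S:|\beta|\le t\}\,\log|\mathcal H|.\tag{3.6}$$

Fix $\eta>0$ and enlarge $S$ in stages $s=t+1,\dots,T$. At stage $s$, add finitely many descendants of the nodes currently at level $s$, keeping the set closed. Since level $s$ is determined, martingale convergence allows this to be done so that the level-$s$ terms in (3.5) sum to at most $\eta$. Later stages add no nodes at levels up to $s$, and can only decrease these terms.

No stage adds a node at a level up to $t$, and each such node contributes at most $\log|\mathcal H|$. Applying (3.5) to the enlarged set and letting $\eta\to0$ proves (3.6).

If $t\ge0$, take a node $\beta$ at level $t$. The set $\mathbb S(\beta)$ has only $t+1$ nodes at levels up to $t$, so

$$\mathsf D_{\mathbb S(\beta)}\le(t+1)\log|\mathcal H|<\infty .$$

Hence $\mu_I$ is absolutely continuous with respect to $Q_\mu$ on the coordinates in $\mathbb S(\beta)$. In particular $\mu_I(E_\beta)=1$. By stability and Lemma 3.8, $h^\beta$ is given by the Bellman rule. Thus level $t$ is determined.

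By induction, all levels are determined. Then (3.6) with $t=-1$ gives $\mathsf D_S=0$ for every finite closed $S$, so $\mu_I=Q_\mu$. ∎

**Proposition 3.10.** *Let $\mu$ be exchangeable, and almost surely stable and recursive. Then its restriction to the path to $\beta_T$ is the distribution of a sparse MFG equilibrium. If $\mu$ is deterministic, $W$ can be taken constant.*

*Proof.* Sample a tree from $\mu$, and let $W^t$ be the restriction of $\mu$ to $\mathbb S_t$. Take $(\xi_v^t,h_v^t)$ to be the marks of $v$ at $\beta_t$. Take the signal $u_v^t$ to be its marks at the remaining nodes of $\mathbb S_t\setminus\mathbb S_{t-1}$. The filtration of Definition 3.1 is then the filtration of Lemma 3.7.

Given $\mu$, the history $X^{<t}$ has law $W^{t-1}$, which gives (M1). Let $K_t$ be the disintegration of $W^t$ with respect to the coordinates in $\mathbb S_{t-1}$. The first identity in (M2) holds by definition. Recursivity gives the second identity, provided we condition on $W^t$ and $I^{\mathbb S_{t-1}}$ only.

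It remains to check that the root's actions on $\mathbb S_{t-1}$ add no information. By recursivity and Lemma 3.8, they follow the Bellman rule. A node of $\mathbb S_{t-1}$ off the path to $\beta_T$ has all its ancestors and descendants in $\mathbb S_{t-1}$. At a node $\beta_s$ with $s<t$, the average in (3.4) is unaffected by the single child $\beta_{s+1}$. So all these actions are functions of $I^{\mathbb S_{t-1}}$, and (M2) follows.

Finally, stability, (3.3) and Lemma 3.4 give (M3). ∎

#### Limits of equilibria

*Proof of Theorem 3.2, part 1.* Tightness was shown in Section 2.2. Keep the network $\pi$ fixed, and draw independent shocks and lotteries at every node of $\mathbb S$. Play the given strategies along every path. Let $\mu_N$ be the empirical distribution of the resulting upstream trees. It is invariant in law under swaps, and its restriction to the path to $\beta_T$ has the law of $m_N$.

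Given a subsequence along which $m_N$ converges, pass to a further one along which $\mu_N\to\mu$ in law. Then $\mu$ is exchangeable. By Proposition 3.5, almost surely all its restrictions to finite closed sets satisfy (3.1).

In the finite game, condition on the history at $\beta_t$. The variables $g^t_{h,n}(X[i])$, for $n\ge1$, are then independent, with bounded variance and mean $\mathbb E[g_h^t(X[i])\mid\mathcal F_t^N]$. Lemma 3.3 gives

$$\mathbb E\int\Big(\frac1M\sum_{n\le M}g^t_{h,n}\Big)^+d\mu_N\le C\varepsilon_N+\frac C{\sqrt M}.$$

Let $N\to\infty$ and then $M\to\infty$. By (3.3), the root is almost surely stable at each $\beta_t$. By exchangeability, it is almost surely stable at every node. Theorem 3.9 shows that $\mu$ is almost surely recursive, and Proposition 3.10 completes the proof. ∎

#### Construction of equilibria

*Proof of Theorem 3.2, part 2.* Let $(W,X)$ be a sparse MFG equilibrium, and fix an integer $M$.

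*Step 1: a branching copy.* Run $(W,X)$ on the finite scenario tree $\bigcup_{t\le T}\{1,\dots,M\}^t$, taking $M$ conditionally independent continuations at each node. By (M1), the family $\mathbf W=(W^\beta)_\beta$ can be generated first. Given $\mathbf W$, the marks are generated node by node using the kernels $K_t$.

By (M2), at each step the root receives a fresh shock and the subtrees move independently, each using the same kernel applied to its own past. Hence the conditional law of the marked tree given $\mathbf W$ is recursive. It remains recursive after the signals are deleted, and we call the result $\mu_{\mathbf W}$. The case $M=1$ shows that $m$ is itself almost surely recursive.

*Step 2: a shadow economy.* Independently of $\mathbf W$, draw a network on $N$ firms and shocks at all nodes of the finite scenario tree. Choose actions at all nodes so as to minimise $\mathsf d(L_N,\mu_{\mathbf W})$. By Proposition 3.6, this distance tends to zero in probability.

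Select a leaf uniformly and independently. Denote the shocks and actions along its path by $(\hat\xi^t,\hat h^t)$, and put $\hat{\mathcal F}_t=\sigma(\pi,\hat\xi^{\le t},\hat h^{\le t})$. The empirical distribution $\hat m_N$ of the corresponding trees $\hat X[i]$ tends to $m$ in law. We claim that

$$\limsup_{N\to\infty}\frac1N\sum_i\mathbb E\big(\mathbb E[g_h^t(\hat X[i])\mid\hat{\mathcal F}_t]\big)^+\le\frac C{\sqrt M}.\tag{3.7}$$

For a node $\beta$ at level $t$, let $\bar g^\beta$ be the average of $g_h^t$ over the leaves below $\beta$. Condition on the network, all the marks, and the first $t$ coordinates of the selected leaf. By Jensen's inequality, the average in (3.7) is at most the average over $\beta$ of $\mathbb E\int(\bar g^\beta)^+dL_N$.

This last quantity converges to $\mathbb E\int(\bar g^\beta)^+d\mu_{\mathbf W}$. In the branching copy, $\bar g^\beta$ is an average of $M$ conditionally independent variables with bounded variance. Their conditional mean is nonpositive by Lemma 3.4. This proves (3.7).

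*Step 3: the shadow actions reveal little about the future.* The actions in Step 2 depend on future shocks, so they are not yet strategies. Fix a node $\beta$ at level $t-1$, where $t\ge1$. The vectors $\xi^{\beta n}=(\xi_i^{\beta n})_{i\le N}$, for $n\le M$, are independent of each other, of $\pi$, and of the shocks on the path to $\beta$.

The actions on that path take at most $|\mathcal H|^{Nt}$ values. Mutual information is superadditive over independent variables. So the mutual informations between the vectors $\xi^{\beta n}$ and the full history at $\beta$ sum to at most $Nt\log|\mathcal H|$. Averaging over the selected leaf and using convexity of relative entropy, we obtain

$$\mathbb E\,\mathsf D\big(\mathcal L(\hat\xi^t\mid\hat{\mathcal F}_{t-1})\,\big\|\,\lambda_t^{\otimes N}\big)\le\frac{Nt\log|\mathcal H|}M.\tag{3.8}$$

Marton's inequality [21] states that any law $P$ can be coupled to a product law $\lambda^{\otimes N}$ so that the expected number of differing coordinates is at most $\sqrt{N\,\mathsf D(P\|\lambda^{\otimes N})/2}$. The coupling consists of successive maximal couplings, so it depends measurably on $P$.

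*Step 4: the strategies.* In the true game, the firms jointly simulate the shadow economy, starting from the true network and $\hat\xi^0=\xi^0$. At each date $t\ge1$ they recover $\xi^t$ from the wages, the outcomes and the previously prescribed actions, which is possible by (H2). Using $\omega^t$, they draw $\hat\xi^t$ from Marton's coupling for the two laws in (3.8), conditioned on $\xi^t$.

At every date they then draw $\hat h^t$ from its shadow law given $\hat{\mathcal F}_{t-1}$ and $\hat\xi^t$, where $\hat{\mathcal F}_{-1}=\sigma(\pi)$. Firm $i$ plays $\hat h_i^t$. This defines a profile of strategies.

Under this profile, $\xi^t$ has law $\lambda_t^{\otimes N}$ given $\mathcal F^N_{t-1}$. So the simulated process has the shadow law, and its future depends on $\mathcal F_t^N$ only through $\hat{\mathcal F}_t$. In particular, (3.7) holds with $\mathcal F_t^N$ in place of $\hat{\mathcal F}_t$. By (3.8), the expected fraction of firms whose true and shadow shocks ever differ is at most $C/\sqrt M$.

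Now let $M=M_N\to\infty$ so slowly that $\hat m_N\to m$ in law and the averages in (3.7) tend to zero. For a uniformly chosen firm $i$, (2.3) shows that the distance between $X[i]$ and $\hat X[i]$ tends to zero in probability. Hence $m_N\to m$ in law.

Moreover, the pair $(X[i],\hat X[i])$ converges in law to a pair of identical trees, so

$$\mathbb E\big|g_h^t(X[i])-g_h^t(\hat X[i])\big|\to0 .$$

Therefore $N^{-1}\sum_ir_i\to0$. By Lemma 3.3 and Jensen's inequality, the average regret tends to zero. ∎

#### The fixed point problem

*Proof of Theorem 3.2, part 3.* Work with marks indexed by $\mathbb S$, and let $\mathcal K_0$ be the set of laws in $\mathcal K$ that are invariant under swaps. It is nonempty, compact and convex. For $\mu\in\mathcal K_0$, let $\Phi(\mu)$ be the law of the tree whose input has law $Q_\mu$ and whose root follows the Bellman rule. The rule commutes with swaps, so $\Phi(\mu)\in\mathcal K_0$.

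To prove that $\Phi$ is continuous, define $G_M^\beta$ by (3.4), with $\operatorname{av}_n$ replaced throughout by the average over $n\le M$. By (H1), (H3) and dominated convergence, $G_M^\beta$ is continuous in the input and in $\mathbf y$ wherever the initial data lie in $\mathcal G$.

Take $y^0=\zeta^0$ and fix the later entries of $\mathbf y$. Under $Q_\mu$, the terms averaged in (3.4) form a bounded exchangeable sequence. The average of the first $M$ terms is therefore within $C/\sqrt M$ of its limit in $L^1$. Backward induction gives

$$\mathbb E_{Q_\mu}\big|G^\beta(\mathbf y,h)-G_M^\beta(\mathbf y,h)\big|\le C/\sqrt M,$$

uniformly in $\mu$ and in the fixed entries of $\mathbf y$. The root's later noises are independent of these functions. So the same bound holds when $\mathbf y$ is generated by any fixed sequence of past actions.

It follows that the joint law of the input and the countably many values $G^\beta(\mathbf y,h)$ obtained in this way depends continuously on $\mu$. By Lemma 3.8 there are almost surely no ties. Hence the Bellman actions are almost surely continuous functions of these values, and $\Phi$ is continuous.

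The Schauder–Tychonoff theorem gives a fixed point $\mu$. It is recursive by construction and stable by Lemma 3.8. Proposition 3.10 gives an equilibrium with constant $W$. ∎

## 4. Spillovers and subsidies

### 4.1. Spillover size

We return to the model (2.1)–(2.2). In a sparse MFG equilibrium, let $m_\ell$ be the conditional law of the root's productivity path, given $W$ and given that the root lies in sector $\ell$.

**Corollary 4.1.** *Given $W$ and the root's sector $\ell$, the sectors, strengths and productivity paths of the firms it cites form a Poisson process with intensity $p(\ell,\ell',s)\,m_{\ell'}(dZ)$. The spillover at time $r$ therefore has conditional mean and variance*

$$\kappa\sum_{\ell',s}s\,p(\ell,\ell',s)\int Z(r)\,dm_{\ell'}\qquad\text{and}\qquad\kappa^2\sum_{\ell',s}s^2p(\ell,\ell',s)\int Z(r)^2\,dm_{\ell'},$$

*where the variance may be infinite.*

*Proof.* The distribution $m$ is recursive. So, given $W$, the subtrees are independent of each other and of the root's tags, and each has its root in sector $\ell'$ with probability $A_{\ell'}$. The result follows by marking and thinning the Poisson list of tags. ∎

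The mean has the form of the spillover term in [5]. The variance is the part of the sparse network that survives the limit and is absent from that MFG.

### 4.2. Subsidies

Define the *welfare* $\mathcal W_N$ of a profile as the average of the expected profits (2.2), excluding transfers. Let $\mathcal W_N^*$ be its supremum over all profiles.

An *upstream subsidy* is any replacement of $U$ and $C_t$, independent of $N$, that still satisfies (H1) and (H3). This includes sector-specific subsidies to labour or output, and wage subsidies at rates below one. It also includes bounded continuous payments based on the outcomes of the firm and of the firms it cites. It excludes payments based on who cites the firm.

**Theorem 4.2.** *In the model (2.1)–(2.2), suppose that $|\mathcal H|\ge2$ and $p\not\equiv0$. There is a threshold $w_*$, independent of the wage law, with the following property. If $\mathbb P(w>w_*)>0$, then there is $\delta>0$ such that*

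$$\liminf_{N\to\infty}\,(\mathcal W_N^*-\mathcal W_N)\ge\delta$$

*for every upstream subsidy and every sequence of $\varepsilon_N$-equilibria of the subsidised game with $\varepsilon_N\to0$.*

*Proof.* Let $h_-$ and $h_+$ be the least and greatest labour levels. With $e_n$, $\bar s$ and $\bar s_v$ as in Appendix A, put $e_*=\sum_ne_n\bar s^{\,n}$, and define $w_*$ by

$$\varrho_0w_*(h_+-h_-)=1+e_*.$$

Let $\mathcal A$ be the set of firms with $w_i^0>w_*$ and $h_i^0=h_+$. By Theorem 3.2, any subsequence has a further subsequence along which $m_N$ converges in law to an almost surely recursive $m$. Let $x$ be the limiting expected fraction of firms in $\mathcal A$.

We compare the equilibrium with two other profiles. Each changes only the actions at date $0$, and keeps later actions as the same functions of the shocks and lotteries. These profiles are admissible because the shocks can be recovered from the outcomes.

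*First change.* Lower the labour of every firm in $\mathcal A$ to $h_-$. In the limit, this saves at least $(1+e_*)x$ in wages. The loss of revenue is a bounded and almost surely continuous function of the upstream tree, so its mean can be computed under $m$.

Under a recursive law, the subtree at $v$ is independent of the tags at the strict ancestors of $v$, and has the law of the whole tree. Thus $\mathbb E[\bar s_v\mathbf 1_{v\in\mathcal A}]=x\,\mathbb E\bar s_v$. By (A.1), the loss of revenue is at most $e_*x$. Welfare therefore rises by at least $x-o(1)$.

*Second change.* Call a firm *regular* if its initial productivity lies in $[\eta,\bar z-\eta]$ and its tags have total strength at most $1/\eta$. A *follower* of $j$ is a regular firm $i\ne j$ that cites $j$ through its first tag. Each firm follows at most one other. Choose $\eta>0$ so small that a firm is a follower of a regular firm with positive limiting probability.

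A *hub* is a regular firm with $w^0>w_*$ and at least $n_0$ followers. In a suitable sector, follower counts are asymptotically Poisson with positive mean. So for each $n_0$, the expected fraction of hubs tends to some $x_0>0$.

Raise to $h_+$ the labour of every hub outside $\mathcal A$. By Appendix A, no productivity falls. Let $j$ be such a hub and $i$ one of its followers. Both firms have drift at most $h_+^\gamma+\kappa\bar z/\eta$. Choose $r_0\in(0,\Delta]$ so that this bound times $r_0$ is less than $\eta/2$.

With a fixed positive probability, independently of $\mathcal F_0^N$, both noise terms stay below $\eta/2$ in absolute value on $[0,r_0]$. On this event neither firm is reflected, before or after the change. Then, for $r\le r_0$, the productivity $Z_j(r)$ rises by at least $ar$, where $a=\min_{h<h_+}(h_+^\gamma-h^\gamma)$. Consequently $Z_i(r)$ rises by at least $\kappa ar^2/2$.

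Each follower thus gains at least some $b_0>0$ in conditional expected revenue, where $b_0$ does not depend on $n_0$. Choose $n_0$ with $n_0b_0\ge1+\varrho_0h_+\|w\|_\infty$. Welfare then rises by at least $x_0-x-o(1)$.

One of the two changes gains at least $x_0/2-o(1)$. Since $x_0$ does not depend on the subsidy or the equilibria, we may take $\delta=x_0/2$. ∎

The theorem covers all equilibria in our strategy class, including those in which firms try to reward one another for research.

### 4.3. Two examples

**Convergence without local determination.** Take $T=1$, $\mathcal H=\{\pm1\}$ and $y^1=h\zeta^1$, where $\zeta^1$ is a sign with mean $1/2$. Let the initial datum $a$ be a fair sign, let $U=a_oy^1_oy^1_1y^1_2$, and let the costs satisfy (H1) and lie in $[0,1/10]$. Then (M3) forces $h_o=a_oh_1h_2$.

By recursivity, the actions at depth $n$ are independent fair signs, independent of the shocks at smaller depths. This determines $m$ uniquely, so by Theorem 3.2 all sequences of approximate equilibria have the same limit. Yet in that limit $h_o$ is independent of the whole family of shocks in the tree. The convergence therefore cannot be explained by a firm's action being determined by its neighbourhood.

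**Infinitely many actions.** Compactness of the action set and uniqueness of best replies do not suffice for recursivity. Consider a one-shot game in which firm $i$ has an independent uniform address $a_i\in\{1,\dots,100\}$. An action is a map from finite words in the addresses to $\{0,1\}$. The payoff is

$$-\sum_u\epsilon_u\big|h_i(u)-h_{\pi_1(i)}(a_iu)\big|,$$

with positive summable weights $\epsilon_u$. It is continuous, and best replies are unique for every firm with $\pi_1(i)\ne i$.

Let $\Theta_i=(a_i,a_{\pi_1(i)},a_{\pi_1^2(i)},\dots)$, and let $f$ be the indicator of the set $\{\Theta_{\pi_1(j)}:j\le N\}$. Put $h_i(u)=f(\overleftarrow u\,\Theta_i)$, where $\overleftarrow u$ is $u$ reversed. Every payoff is zero, so this is an exact equilibrium. Also $h_{\pi_1(i)}(\emptyset)=1$ for every $i$.

For $i\ne i'$, the paths from $i$ and $i'$ first repeat a firm at step $n$ with probability at most $(4n+1)/N$. Given this, their first $n$ addresses agree with probability $100^{-n}$. Summing over $n$ gives $\mathbb P(\Theta_i=\Theta_{i'})\le0.06/N$.

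A firm outside the range of $\pi_1$ whose sequence is not shared has $h_i(\emptyset)=0$. The expected fraction of such firms is at least $e^{-1}-0.06-o(1)$. The root and its first child therefore have different limiting laws, so no limit is almost surely recursive.

## 5. Conclusion and future research

Under (H1)–(H3), we have identified all limits of closed-loop approximate equilibria on a sparse directed random network, at every interaction strength. In the innovation model, the spillover stays random in the limit. When wages are sometimes high enough, neither strategic reciprocity nor upstream subsidies can make the equilibrium efficient.

Our argument does not cover privately mixed strategies, an infinite horizon, or a continuum of labour levels. The second example shows that a theorem for continuous labour would need more than compactness and unique best replies. It would also be useful to decide when the sparse MFG equilibrium is unique, and to find the best subsidy among those that do use the citations a firm receives.

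## Appendix A. The innovation model satisfies the assumptions

The initial datum consists of the sector, the initial productivity and the list of tags, with the discrete topology on sectors and lists. Assumption (H1) holds with $C_t=\varrho_twh$, on a bounded interval of wages. For $t\ge1$, let $\zeta^t$ be the Brownian increment path of the preceding period, and let $F(h,\zeta)(r)=h^\gamma r+\sigma\zeta(r)$. By the Cameron–Martin formula, $\Lambda(h,h',y)$ is the exponential of an affine function of $y(\Delta)$. This gives (H2).

Let $\Gamma$ be the Skorokhod reflection map on $[0,\bar z]$. It is Lipschitz in the supremum norm on each interval $[0,r]$, with a universal constant [14]. On a tree of outcomes, let $Y_v$ be the initial productivity of $v$ plus its concatenated research outcomes. Let $s_{v,k}$ be the strength with which $v$ cites its $k$th child. Define

$$Z_v^{(0)}=0,\qquad Z_v^{(n+1)}=\Gamma\Big(Y_v+\kappa\sum_ks_{v,k}\int_0^\cdot Z_{vk}^{(n)}(r)\,dr\Big).$$

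Let $\bar s_v$ be the product of the tag strengths along the path from $o$ to $v$, taken to be zero if a required tag is missing. Put $S_n=\sum_{|v|=n}\bar s_v$. Iterating the Lipschitz bound gives

$$\|Z_o^{(n')}-Z_o^{(n)}\|_\infty\le\bar z\,C^nS_n/n!\qquad(n'\ge n).$$

Let $\mathcal G$ be the set of initial data for which $S_n$ grows at most exponentially. For independent data, $\mathbb ES_n=\bar s^{\,n}$, where $\bar s<\infty$ is the mean total tag strength of a firm. So $\mathcal G$ has full measure, by the Borel–Cantelli lemma. It also contains every upstream tree of a finite network, and there the iteration converges to the solution of (2.1).

Define $U$ as the upper limit of the discounted revenues of $Z_o^{(n)}$. Each $Z_o^{(n)}$ is continuous in the tree, and each $S_n$ is locally constant. The last estimate therefore shows that $U$ is continuous wherever the initial data lie in $\mathcal G$. This proves (H3).

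Now change the date-$0$ actions on a set $\mathcal A$ of vertices, keeping the shocks and later actions fixed. The same iteration bounds the change in $Z_o$ by $\sum_{v\in\mathcal A}C^{|v|+1}\bar s_v/|v|!$. Since $z\mapsto z^\alpha$ is subadditive and each $\bar s_v$ is an integer, the change in $U$ is at most

$$\sum_{v\in\mathcal A}e_{|v|}\,\bar s_v,\qquad e_n=\frac{C^{n+1}}{(n!)^\alpha}.\tag{A.1}$$

Here $C$ does not depend on the wage law, and $\sum_ne_n\bar s^{\,n}<\infty$.

Finally, suppose that $\psi-\psi'$ is nondecreasing and starts at zero. On an interval where $\Gamma\psi<\Gamma\psi'$, the first path is not pushed down and the second is not pushed up. So $\Gamma\psi-\Gamma\psi'$ is nondecreasing there, and can never become negative. Induction on $n$ then shows that raising some labour levels, with the shocks and all other actions fixed, lowers no firm's productivity.
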